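# Critical covariances without critical modes in large linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Widely dispersed long-window covariances are taken as evidence that a neuronal network has many slow, nearly unstable modes. The argument rests on linear networks with independent synapses. We determine how much of its conclusion is forced by the covariances themselves. Consider such a network with identically distributed, centered, Gaussian or bounded weights and fixed spectral radius $\lambda\in[1/2,1)$. Let its size tend to infinity, and put $\Lambda=-\ln(1-\lambda^2)$. With high probability, an arbitrarily small root-mean-square change of the weights and a vanishing change of the noise level move every eigenvalue to zero, while leaving every long-window covariance exactly as it was. The new network is feedforward in a rotated basis. As $\lambda\to1$ it has about $1.57\Lambda$ layers, which is optimal. Among linear networks with these covariances, uniform private noise and comparable synaptic strength, the shortest relaxation time is of order $\Lambda$, against at least order $e^\Lambda$ in the original. The least number of independent response time courses is $\log_2\Lambda+O(1)$.

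---

The eigenvalues of a cortical network cannot be observed directly. Dahmen, Grün, Diesmann and Helias [1] proposed to infer them from covariances. For $N$ neurons with dynamics $\dot x=-x+Wx+\xi$ and independent white noise of strength $D$, the covariances integrated over all time lags are

$$c(W,D)=D\,(1-W)^{-1}(1-W^\top)^{-1}.\tag{1}$$

Let $\Delta$ be the width of the distribution of cross-covariances, relative to the mean variance. For independent synapses, $\Delta$ fixes the spectral radius $\lambda$ to leading order in $N$:

$$\epsilon:=1-\lambda^2=(1+N\Delta^2)^{-1/2}.\tag{2}$$

From $\Delta=0.15$ in macaque motor cortex they drew three conclusions: eigenvalues lie near the critical line, activity relaxes slowly, and responses have many different time courses. Later work uses the whole spectrum of $c$ [2], applies the method across brain areas [3], and extends it to nonlinear neurons [4].

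One would like these conclusions to hold without exact independence, and Eq. (2) does survive several changes of architecture numerically [1]. But there are known obstacles. Equation (1) fixes $1-W$ only up to an orthogonal factor [5]. Horn's theorem [6–8] therefore yields a nilpotent network with the same $c$. That network may have $N$ layers and need not resemble $W$, so it leaves the last two conclusions intact. Hidden feedforward structure can amplify activity [9, 10] and imitate signs of criticality [11]. Networks with equal low-order synaptic statistics can have different spectra, along with different covariances [12]. Finite recordings impose further limits [13]. None of these results says what the exact matrix $c$ certifies about the dynamics, or whether an accurate connectome would help.

We answer both questions for the random network itself. Let $W_{ij}=\lambda\chi_{ij}/\sqrt N$, where the $\chi_{ij}$ are independent copies of a real Gaussian or bounded variable of mean zero and variance one. The radius $\lambda\in[1/2,1)$ is fixed, and $\Lambda=\ln(1/\epsilon)$. All statements hold with probability tending to one as $N\to\infty$. The letter $C$ denotes absolute constants. For a tolerance $\delta>0$, the integer $K_\delta$ depends on $\delta$ alone.

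A *twin* of $W$ is a stable real network $V$ with $c(V,D')=c(W,D)$ for some scalar $D'>0$. No function of the long-window covariances distinguishes a twin from $W$. The *depth* of a nilpotent $V$ is the least $L$ with $V^L=0$. In a suitable orthonormal basis such a network is feedforward with $L$ layers.

Our first result concerns the eigenvalues. Define

$$L_*=2+\frac{3\Lambda}{\ln x_+},\qquad x_+=\frac{4q_+^3}{(1+q_+)^2},\qquad q_\pm=\frac{2+\lambda^2\pm\lambda\sqrt{8+\lambda^2}}2 .\tag{3}$$

As $\lambda\to1$ we have $x_+\to27/4$ and $L_*\approx1.57\Lambda$. *Every nilpotent twin has depth at least $L_*$. For every $\delta>0$ there is a nilpotent twin with*

$$\text{depth}\le\max\{\lfloor L_*\rfloor+1,\,K_\delta\},\qquad \|V-W\|_F\le\delta\|W\|_F,\qquad D'/D\to1 .\tag{4}$$

For $\lambda$ close to one and $L_*$ not an integer, the least depth is therefore exactly $\lceil L_*\rceil$, even if the twin must be close to $W$. Knowing all covariances exactly, and the synapses to one percent in root mean square, does not establish that any eigenvalue differs from zero.

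Without the closeness requirement the bound is explicit. *For every $\lambda\in[1/2,1)$ there is a nilpotent twin with*

$$\text{depth}\le\max\{\lfloor L_*\rfloor+3,\,8\}.\tag{5}$$

The macaque data with $N=10^4$ give $\lambda=0.966$ and $L_*=6.36$. A large random network of this radius has a twin with nine layers and none with six.

The second result concerns slowness. Let the relaxation time $\tau(V)$ be the time after which $\|e^{-(1-V)t}\|$ stays at or below $1/2$. The original network has $\tau(W)\ge e^\Lambda\ln2$. We compare networks with $\|V\|_F^2\le N$, a class that contains $W$ and all nilpotent twins. *Then*

$$\tau(V)\ge\Lambda/4\ \text{ for every twin in this class},\qquad \tau(V)\le7\Lambda+K_\delta\ \text{ for the twin in Eq. (4)}.\tag{6}$$

By Eq. (2), the time scale certified by the covariances grows like $\ln(N\Delta^2)$, whereas the slowest mode of the random model has a time scale of order $\sqrt{N\Delta^2}$.

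The third result concerns the dynamical repertoire. Let $d(V)$ be the number of linearly independent functions among the impulse responses $t\mapsto[e^{-(1-V)t}]_{ij}$. This is the degree of the minimal polynomial of $V$, and $d(W)=N$ for Gaussian weights. *We find*

$$d(V)\ge\log_2\Lambda-C\ \text{ for every twin},\qquad d(V)\le\log_2\Lambda+K_\delta\ \text{ for some twin},\tag{7}$$

*and the latter twin also satisfies the last two conditions of Eq. (4).* It differs from the first twin and has a few distinct slow eigenvalues.

The logarithms have a simple origin. Large covariances come from small singular values of $1-W$, which reach down to order $\epsilon^{3/2}$ but are rare. Each can be produced by a short amplifying chain made from large singular values. If nonzero eigenvalues are allowed, one link per binary digit of the logarithm of the gain suffices. The difficulty is to make all remaining eigenvalues exactly equal in boundedly many layers while barely moving the synapses. The Supplementary Materials do this with a quantitative form of Horn's construction. Both constructions extend to inhibition-dominated networks, including the Bernoulli networks in Fig. 2 of [1]. There the twin keeps the strongly negative population eigenvalue.

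These results do not contradict Eq. (2) for exactly independent synapses. The twins are specially tuned and dense, and they respect sparseness and sign constraints only up to the error $\delta$. Our constants $K_\delta$ are large, and $\lambda$ is held fixed as $N$ grows.

What all twins share, up to scale, is the set of singular values of $1-W$. Dispersed covariances thus do certify strong amplification and sensitivity to small changes of the connectivity. To exclude the twins one needs further information, such as covariances resolved in time lag or frequency [14].

---

# Supplementary Materials

## 1. Singular values of the random network

### 1.1 Results taken from the literature

We use four facts, with limits understood in probability.

1. The norm $\|W\|$ is at most $2\lambda+o(1)$, the spectral radius tends to $\lambda$, and the eigenvalues become uniform on the disk of radius $\lambda$ [15, 16].
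2. The normalized trace of every word in $W,W^\top$ converges to a constant independent of the law of $\chi$. This is the standard moment computation.
3. The empirical law of the squared singular values of $1-W$ converges. Its limiting Stieltjes transform $m(z)$ satisfies $1/m=(1+\lambda^2m)^{-1}-(1+\lambda^2m)z$ [17].
4. The extreme singular values converge to the ends of the limiting support. For Gaussian weights this follows from norm convergence of polynomials [18]. For bounded weights and any deterministic isometry $J$, the singular values of $J^\top(1-W)J$ are within Hausdorff distance $o(1)$ of their Gaussian counterparts, by spectrum universality [19].

Since $\ln|1-z|$ is harmonic on the unit disk, fact 1 gives $s:=|\det(1-W)|^{-1/N}\to1$. Put $A=s(1-W)$ and let $y_1,\dots,y_N$ be the logarithms of its singular values. They sum to zero.

A *factor* is a matrix $B=OA$ with $O$ real orthogonal. By Eq. (1), $1-V$ is a positive multiple of a factor for every twin $V$. Conversely, a factor with positive eigenvalues gives the twin $V=1-B$ with $D'=s^2D$.

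### 1.2 The limiting density

We rewrite the law studied in [2] in a convenient form. With $w=(1+\lambda^2m)^{-1}$, fact 3 becomes $w^3-\epsilon w^2-zw+z=0$. For $z=e^{2y}$ this cubic has one negative root $-q$, where

$$e^{2y}=\frac{q^2(q+\epsilon)}{1+q}.\tag{S1}$$

The other two roots have sum $q+\epsilon$ and product $z/q$. They are nonreal exactly when $4q-(1+q)(q+\epsilon)=(q_+-q)(q-q_-)$ is positive. Stieltjes inversion gives the limiting density of the $y_i$,

$$f(y)=\frac{e^y}{\pi\lambda^2}\sqrt{(q_+-q)(q-q_-)},\qquad -a\le y\le b.\tag{S2}$$

Its mean is zero. At the ends of the support, $e^{2y}=4q_\pm^3/(1+q_\pm)^2$. Since $q_+q_-=\epsilon$ and $(1+q_+)(1+q_-)=4$,

$$b=\tfrac12\ln x_+\in(0.56,\,0.96),\qquad a=b+\tfrac32\Lambda,\qquad L_*=1+a/b.\tag{S3}$$

On the support we have $\epsilon/3\le q\le3$, so $q\asymp e^{2y/3}$. Also $1\le dy/d\ln q\le3/2$. Hence, with absolute constants and with $\wedge$ denoting the minimum,

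$$f(y)\asymp e^{4y/3}\sqrt{\big(1\wedge(y+a)\big)\big(1\wedge(b-y)\big)}.\tag{S4}$$

The limit law has no atoms and the extreme $y_i$ converge. Counts and sums of the $y_i$ in an interval, divided by $N$, therefore converge uniformly over intervals.

## 2. Lower bounds

### 2.1 Depth

Let $B$ be invertible with norm $\kappa$. Suppose that $\prod_{i\le j}(B-z_i)$ vanishes on a complex invariant subspace, where the $z_i$ are eigenvalues of $B$. Then every $x$ in that subspace satisfies

$$\|Bx\|\ge\kappa\prod_{i\le j}\frac{|z_i|}{\kappa}\;\|x\|.\tag{S5}$$

To see this, restrict $B$ to the span of $x,Bx,B^2x,\dots$, of dimension $k$. The characteristic polynomial of the restriction divides $\prod_{i\le j}(z-z_i)$. Its least singular value is at least the modulus of its determinant divided by $\kappa^{k-1}$. Since every $|z_i|\le\kappa$, Eq. (S5) follows.

If a twin satisfies $V^L=0$, then $\det(1-V)=1$, so $1-V$ is itself a factor. Equation (S5) gives $-\min_i y_i\le(L-1)\max_i y_i$. By Eq. (S3), this excludes every integer $L<L_*$.

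### 2.2 Relaxation time

Let $B=1-V$ with $\|V\|_F^2\le N$. Then $\|B\|_F\le2\sqrt N$, whereas $\|A\|_F^2=(1+\lambda^2+o(1))N$. So $B$ is a factor multiplied by at most two, and $\|B\|\le6$. For a unit vector $x$ that minimizes $\|Bx\|$,

$$\tfrac12\le\|(1-e^{-B\tau})x\|=\Big\|\int_0^\tau e^{-Bt}Bx\,dt\Big\|\le\frac{\|Bx\|}{\|B\|}\,e^{6\tau}.$$

The ratio $\|B\|/\|Bx\|$ tends to $x_+\epsilon^{-3/2}$, and $x_+>3$. Therefore $\tau\ge\Lambda/4$.

### 2.3 Number of time courses

Rescaling does not change the degree $d$ of the minimal polynomial, so we consider a factor $B$, of norm $\kappa$. Put $Z_i=\ln\kappa-y_i\ge0$. Simultaneously for all $R\ge0$,

$$\sum_i(Z_i-R)_+\le C\,\#\{i:Z_i>R\}.\tag{S6}$$

Indeed, for $R\le a+b-1$ the sum and the count are both comparable to $Ne^{-4R/3}$, by Eq. (S4). For larger $R$ every term is at most $2$.

List the roots $z_1,\dots,z_d$ of the minimal polynomial, with multiplicity, so that $\zeta_i=\ln(\kappa/|z_i|)$ is nondecreasing. Put $R_j=\zeta_1+\dots+\zeta_j$ and $R_0=0$. We claim that $\zeta_{j+1}\le R_j+C$. This is clear if $j\ge1$ and $\zeta_{j+1}=\zeta_j$.

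Otherwise let $m$ be the codimension of the sum of the generalized eigenspaces of $z_1,\dots,z_j$. By Eq. (S5) and the min-max principle, at most $m$ of the $Z_i$ exceed $R_j$. By Eq. (S6), the $m$ largest $Z_i$ sum to at most $m(R_j+C)$. The remaining $m$ eigenvalues have modulus at most $|z_{j+1}|$. Weyl's product inequality thus bounds the same sum below by $m\zeta_{j+1}$, which proves the claim.

It follows that $R_{j+1}\le2R_j+C$ and $R_d\le C2^d$. Equation (S5) on the whole space gives $R_d\ge\max_iZ_i\ge\Lambda$. Hence $d\ge\log_2\Lambda-C$.

## 3. Tools for the constructions

### 3.1 Replacing a diagonal block

All bases are real and orthonormal. Suppose that a factor is block upper triangular. We may replace a diagonal block by any matrix with the same singular values. To do so, multiply its block row by an orthogonal matrix and change the basis within the block. The result is again a factor. The other diagonal blocks, the zero blocks and the subspaces that define the blocks are unchanged.

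Horn's theorem, in real triangular form [6, 7], says the following. If a vector $y'$ is majorized by $y$, there is a real upper triangular matrix with singular values $e^{y_i}$ and diagonal entries $e^{y'_i}$ in any prescribed order. We write $y\to y'$ for the corresponding replacement and need two cases:

$$(u,v)\to(x,\,u+v-x)\quad\text{for $x$ between $u$ and $v$},\tag{S7}$$

$$y\to(-p,0,\dots,0,r)\quad\text{if }\ \min y\le-p\le0\le r\le\max y,\quad \textstyle\sum_i y_i=r-p.\tag{S8}$$

For Eq. (S8), majorization is checked with the functions $(y-t)_+$ for $t\ge0$ and $(t-y)_+$ for $t\le0$.

We say that $X$ *has $L$ layers* if it is block upper triangular with at most $L$ diagonal blocks, all of them identity matrices. Then $(X-1)^L=0$.

### 3.2 Exact cancellation in few layers

Let nonzero numbers $y_i$ sum to zero. Arrange the positive ones in one list and the negative ones in another. Starting from zero, add the next negative number whenever the running sum is nonnegative, and the next positive number otherwise. This familiar rearrangement exhausts both lists. Start a new *group* before each step that takes the sum from nonnegative to negative.

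*If every group has at most $p$ members, then $\operatorname{diag}(e^{y_i})$ can be replaced by a matrix with $p+2$ layers.*

Let $S_j\ge0$ be the running sum after group $j$. Both $S_0$ and the last $S_j$ vanish. Group $j$ has sum $S_j-S_{j-1}$. Its first member is below $-S_{j-1}$, and its last positive member exceeds $S_j$. By Eq. (S8), we may give it the diagonal $(-S_{j-1},0,\dots,0,S_j)$ for odd $j$, and the reversed diagonal for even $j$.

Collect the first coordinates of all groups in a top block and the last coordinates in a bottom block. Collect the others by position in at most $p-2$ middle blocks, which are identities. The top block is diagonal with logarithms $0,S_2,-S_2,S_4,-S_4,\dots$. The bottom block is diagonal with logarithms $S_1,-S_1,S_3,-S_3,\dots$. Applying $(S,-S)\to(0,0)$ gives each of these two blocks two layers, as required.

*Consequently, if $n$ numbers sum to zero and $\sum_i|y_i|\ge\gamma n\max_i|y_i|$ with $0<\gamma\le1$, then $C/\gamma$ layers suffice.*

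Set the zeros aside. Put $R=\max_i|y_i|$, let $S$ be the sum of the positive numbers, and let $h=\lfloor S/2R\rfloor$. If $h=0$, then $n<4/\gamma$ and any order works. Otherwise deal the positive numbers, in decreasing order, cyclically into $h$ piles. The pile sums differ by at most $R$, so each is at least $R$. Each pile has at most $C/\gamma$ members. Concatenate the piles, and do the same with the negative numbers. The running sum stays in $[-R,R)$, so a run of equal signs cannot continue beyond a complete pile. A group consists of at most three runs and thus has at most $C/\gamma$ members.

### 3.3 Merging eigenvalues by a small rotation

*Let $X$ be block upper triangular with $\ell$ diagonal blocks of equal size $n$. Suppose that block $j$ is $\alpha_j>0$ times a matrix with $L_0$ layers, and that $\prod_j\alpha_j=1$. Then some orthogonal $O$ satisfies*

$$(OX-1)^{\ell^2L_0}=0,\qquad\|O-1\|_F^2\le4(\operatorname{tr}X-\ell n).\tag{S9}$$

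Cut each block at every position where any of the $\ell$ blocks has a layer boundary. The diagonal of $X$ now consists of at most $\ell^2L_0$ scalar blocks, which we call cells. They fall into families of $\ell$ cells of equal size whose scalars have product one.

Adjacent cells can be exchanged by a change of basis. Let $Z$ be the diagonal block formed by a cell with scalar $p$, followed by a cell of size $m$ with scalar $r$. Then $(Z-r)(Z-p)=0$ and $\operatorname{rank}(Z-p)\le m\le\dim\ker(Z-r)$. Choose an $m$-dimensional subspace between the range of $Z-p$ and the kernel of $Z-r$. Putting it first performs the exchange.

If a family contains a scalar other than one, it contains two cells with $p>1>r$, say of size $m$. Make them adjacent. A singular value decomposition of the block that couples them splits the pair into $m$ matrices $T=\left(\begin{smallmatrix}p&x\\0&r\end{smallmatrix}\right)$. For the plane rotation $R_\phi$, the product $R_\phi T$ has eigenvalues $1$ and $pr$ exactly when

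$$(p+r)\cos\phi+x\sin\phi=1+pr.$$

In the coordinates $(\cos\phi,\sin\phi)$ this is a line through $(h,0)$, where $h=(1+pr)/(p+r)\in(0,1)$. It meets the unit circle twice. A suitable random choice between the two solutions has $\mathbb E R_\phi=h\cdot1$. Either choice, followed by triangularization, turns the two cells into cells with scalars $1$ and $pr$.

The full rotation $R$ of this step has $\mathbb ER=1-(1-h)P$, with $P$ a projection of rank $2m$. If $O$ is the rotation accumulated so far, some outcome therefore satisfies

$$\operatorname{tr}RO\ge\operatorname{tr}O-2m(1-h)\ge\operatorname{tr}O-2m(p+r-1-pr).$$

The trace of the triangular matrix falls by exactly $m(p+r-1-pr)$. Every step reduces the number of cells different from one. At the end all cells are identities, and summing the losses gives $\operatorname{tr}O\ge\ell n-2(\operatorname{tr}X-\ell n)$. Since $\|O-1\|_F^2=2(\ell n-\operatorname{tr}O)$, this proves Eq. (S9).

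### 3.4 Approximate layers in the random network

Write $P_F$ for the orthogonal projection onto $F$. *For fixed $\ell\ge2$ and $m=\lfloor N/\ell\rfloor$, there are subspaces $0=F_0\subset\dots\subset F_\ell=\mathbb R^N$, with $\dim F_j=jm$ for $j<\ell$, such that*

$$\sum_{j=1}^\ell\big\|(1-P_{F_{j-1}})W(P_{F_j}-P_{F_{j-1}})\big\|_F^2\le CN\,\frac{\ln\ell}{\ell}.\tag{S10}$$

We use the staircase reduction [22], with a small perturbation to break ties. Let $M_j$ be the compression of $W$ to $F_{j-1}^\perp$, of dimension $n_j$. Let $H_j$ be the compression of an independent GOE matrix with norm $2+o(1)$. For $j<\ell$, obtain $F_j$ by adding the lowest $m$ eigenvectors of $M_j^\top M_j+H_j/\ell$. Let $\Sigma_j$ be the sum of the $m$ smallest squared singular values of $M_j$. By Ky Fan's principle, term $j$ of Eq. (S10) is at most $\Sigma_j+Cm/\ell$ for large $N$. Also $\Sigma_1\le Cm$.

Take Gaussian weights first. We show inductively that the law of $M_j$ is invariant under orthogonal multiplication from the left. Given this for $j$, write $M_j=Q|M_j|$ with $Q$ Haar distributed and independent of $(|M_j|,H_j)$. Then $M_{j+1}=J^\top M_jJ$ for an isometry $J$ that does not depend on $Q$. The polar decomposition $|M_j|J=J'S$ gives $M_{j+1}=YS$, where $\|S\|\le\|M_j\|$ and $Y=J^\top QJ'$. The matrix $Y$ is a square corner of size $n_j-m$ of a Haar matrix, independent of $(|M_j|,H_j)$. So the invariance persists.

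At least $n_j-2m$ singular values of $Y$ equal one. The squares of the other $m$ have expected sum $(n_j-m)^2/n_j-(n_j-2m)=m^2/n_j$. Hence $\mathbb E\Sigma_{j+1}\le Cm^2/n_j\le Cm/(\ell-j+1)$. This proves Eq. (S10) in expectation.

It remains to show that the left side, divided by $N$, converges in probability to a constant independent of the law of $\chi$. Assume this property for all normalized traces of words in $W,W^\top,P_{F_1},\dots,P_{F_{j-1}}$; fact 2 starts the induction. Adjoining an independent GOE matrix preserves it, by asymptotic freeness [20]. The limiting spectral law of $M_j^\top M_j+H_j/\ell$ is a free convolution with a semicircle and has no atoms [21]. Thus $P_{F_j}$ is approximated arbitrarily well, in the norm $N^{-1/2}\|\cdot\|_F$, by fixed polynomials in these matrices with uniformly bounded operator norm. The property therefore extends to words containing $P_{F_j}$.

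## 4. Construction of the twins

Given $\delta$, we choose a large integer $\ell$, put $\rho=\ell^{-3}$, and then choose a large threshold $Y_0\ge1$. None of these depends on $\lambda$. We start from the factor $(A^\top A)^{1/2}$, which equals $\operatorname{diag}(e^{y_i})$ in its eigenbasis.

By Eq. (S4), each of the four intervals between the points $-\frac14,-\frac18,0,\frac18,\frac14$ contains more than $2\rho N$ values. Put $k=\lfloor\rho N/\ell\rfloor$. We set aside $\ell$ disjoint *reserves*, each with $k$ values in $[-\frac14,-\frac18]$ and $k$ in $[\frac18,\frac14]$.

The *tail* consists of the values $y_i=-Y_i<-Y_0$. By Eq. (S4), we can take $Y_0$ so large that $\sum_{\rm tail}7Y_i\le\rho N/2$.

### 4.1 Removing the tail with chains of optimal length

Let $L=\lfloor L_*\rfloor+1$, so that $(L-1)b>a$. Put $\theta(Y)=\max\{Y/(L-1),\,b/2\}$. In order of decreasing $Y$, give each tail value $-Y$ unused partners $v_1,\dots,v_m\ge\theta(Y)$ until their sum first reaches $Y$. This takes $m\le\min\{L-1,5Y\}$ partners.

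The supply suffices if, for every tail value $-Y$,

$$\sum_{Y_i\ge Y}5Y_i\le\#\{i:y_i\ge\theta(Y)\}.$$

Write $g=1\wedge(a-Y)$ for $Y_0\le Y\le a$. After division by $N$, the left side has a limit at most $CYe^{-4Y/3}g^{3/2}$. Moreover,

$$b-\theta(Y)\ge b\min\{\tfrac12,(a-Y)/a\}\ge g/(CY),$$

so the right side has a limit at least $C^{-1}(g/Y)^{3/2}$. For large $Y_0$ the first limit is at most half the second. Because $\theta(a)<b$, the second is bounded away from zero up to and slightly beyond $Y=a$. Uniform convergence now gives the inequality for all tail values.

For each tail value put $w=Y-v_1-\dots-v_{m-1}\in(0,v_m]$, and take an unused value $t\in(-\frac18,0)$. Equations (S8) and (S7) allow

$$(-Y,v_1,\dots,v_{m-1})\to(-w,0,\dots,0),\qquad(v_m,t)\to(w,\,v_m+t-w).$$

For $m=1$ the first replacement is trivial. Put all coordinates carrying $\pm w$ first, the zeros of the chains second, and everything else third. In the first block apply $(-w,w)\to(0,0)$. The factor becomes

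$$\begin{pmatrix}B_0&*&*\\0&B_1&0\\0&0&B_2\end{pmatrix}.\tag{S11}$$

Here $B_0$ has two layers and $B_1$ has $L-2$ layers. The block $B_2$ is diagonal, with determinant one and logarithms in $[-Y_0,1]$.

We also arrange that the size of $B_2$ is a multiple $\ell n$ of $\ell$. For this, apply $(u,v)\to(0,u+v)$ to fewer than $\ell$ unused pairs with $-\frac18<u<0<v<\frac18$, and move the zeros to $B_0$. Altogether $N-\ell n\le\rho N$.

### 4.2 Removing the tail with few distinct eigenvalues

For Eq. (7) we treat the tail differently. Given $u<-Y_0$ with $2^j\le|u|<2^{j+1}$, take an unused $v\ge b/2$ and apply

$$(u,v)\to(-2^j,\,u+v+2^j).$$

The second entry exceeds $-2^j$. Repeat with it until it is at least $-Y_0$. The exponents $j$ strictly decrease, so a tail value $-Y$ uses at most $1+\log_2Y\le5Y$ partners. Enough are available by Eq. (S4).

Sort the coordinates carrying $-2^j$ by decreasing $j$. Each chain contributes at most one coordinate for each $j$, so the resulting diagonal blocks are scalar. Adjust the size of the remainder as before. We obtain Eq. (S11) without $B_1$. Now $B_0$ is upper triangular with at most $\log_2(a+1)+2$ positive scalar diagonal blocks. The block $B_2$ is as before, except that $\det B_2\ge1$.

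In both variants put $\alpha=(\det B_2)^{1/\ell n}\ge1$.

### 4.3 Aligning the remainder with the original network

Let $\mathcal E$ be the space of $B_2$, and let $\mathcal E'$ be the orthogonal complement of the reserves within it. Choose a complete flag of $\mathcal E'$ that passes through all the spaces $F_j\cap\mathcal E'$. Let $F'_j$ be its member of dimension $j(n-2k)$, and set

$$G_j=\mathcal E^\perp\oplus F_j'\oplus(\text{reserves }1,\dots,j),\qquad0\le j\le\ell.$$

The spaces $F'_j$ and $F_j\cap\mathcal E'$ are nested, and both have dimension $jN/\ell+O(\rho N)$. Thus $G_j\cap F_j$ has codimension $O(\rho N)$ in both $G_j$ and $F_j$, and

$$\|P_{G_j}-P_{F_j}\|_F^2\le C\rho N.\tag{S12}$$

By QR factorization, an orthogonal multiplication from the left makes $B_2|_{\mathcal E'}$ upper triangular along the chosen flag. Then $B_2$ is block upper triangular with $\ell$ diagonal blocks $X_j$ of size $n$, and $X_j$ contains reserve $j$ as a direct summand. The singular values of $X_j$ lie in $[e^{-Y_0},e]$, because $X_j^{\pm1}$ are compressions of $B_2^{\pm1}$.

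Put $\alpha_j=|\det X_j|^{1/n}$. The logarithmic singular values of $X_j/\alpha_j$ sum to zero and have modulus at most $Y_0+1$. The reserve contains $k$ pairs of values at least $1/4$ apart, so the moduli sum to at least $k/4\ge\rho n/8$. By Section 3.2, we can replace $X_j$ by $\alpha_j$ times a matrix with $L_0=\lceil CY_0/\rho\rceil$ layers.

The resulting factor $B=OA$ is upper triangular with positive diagonal in a basis adapted to the $G_j$.

### 4.4 Distance from the original network

Let $E$ be the part of $A-1$ on and below the block diagonal defined by the $G_j$. Equations (S10) and (S12), with $s\to1$ and $\ell^2\rho=1/\ell$, give

$$\|E\|_F^2\le CN\ln\ell/\ell.$$

Also $\|E\|\le C\ln\ell$. Indeed, repeated halving of the list of blocks writes the strictly upper part of $A-1$ as a sum of $\lceil\log_2(\ell+1)\rceil$ matrices, each of norm at most $\|A-1\|$.

Now write

$$O^\top=AB^{-1}=(A-E)B^{-1}+EB^{-1}.$$

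The first term is upper triangular with positive diagonal and determinant one. Its trace is at least $N$, by the inequality of arithmetic and geometric means. Hölder's inequality for Schatten norms then yields

$$\|O-1\|_F^2=2(N-\operatorname{tr}O)\le2|\operatorname{tr}EB^{-1}|\le2\|E\|_6\,\|A^{-1}\|_{6/5}.$$

Since $6/5<4/3$, Eq. (S4) gives $\sum_ie^{-6y_i/5}\le CN$, with a constant independent of $\lambda$. Furthermore $\|E\|_6^6\le\|E\|^4\|E\|_F^2$. Using $\|A\|\le3$, we obtain

$$\|B-A\|_F\le C\eta\sqrt N,\qquad\eta=(\ln^5\ell/\ell)^{1/12}.\tag{S13}$$

### 4.5 Completion of the proofs

The diagonal of $B$ is positive and $\operatorname{tr}A=N+o(N)$. Equation (S13) therefore implies

$$\operatorname{tr}(B_2/\alpha)-\ell n\le\operatorname{tr}B-N+\rho N\le C\eta N.$$

Apply Eq. (S9) to $B_2/\alpha$, and multiply the last block row of Eq. (S11) by the resulting rotation. The new factor $B'$ has

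$$(B_2'-\alpha)^{\ell^2L_0}=0,\qquad\|B'-B\|_F\le C\sqrt{\eta N}.$$

All eigenvalues of $B'$ are positive, so $V=1-B'$ is a twin, and $D'/D=s^2\to1$. Because $\|W\|_F=(\lambda+o(1))\sqrt N$, a large enough $\ell$ gives $\|V-W\|_F\le\delta\|W\|_F$.

In the variant of Section 4.1 we have $\alpha=1$, and the last two diagonal blocks of Eq. (S11) are uncoupled. The depth is thus at most $L'=2+\max\{L-2,\ell^2L_0\}$. This proves Eq. (4).

Every nilpotent twin has trace zero, so $\|V\|_F^2=\|A\|_F^2-N=(\lambda^2+o(1))N\le N$. Since $\|V\|\le4$,

$$\|e^{-(1-V)t}\|\le e^{-t}\sum_{j<L'}\frac{(4t)^j}{j!}\le8^{L'-1}e^{-t/2}.$$

Hence $\tau(V)\le2L'\ln8$. The coefficient of $\Lambda$ in $2L_*\ln8$ is $6\ln8/\ln x_+$. It is below $7$ once $\Lambda$ exceeds an absolute constant. Enlarging $K_\delta$ proves Eq. (6).

In the variant of Section 4.2, the minimal polynomial has degree at most $\log_2(a+1)+2+\ell^2L_0$. Since $a+1\le C\Lambda$, this proves Eq. (7).

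## 5. An explicit depth for every radius

To prove Eq. (5), we apply Section 3.2 to all the $y_i$ at once. Call $u\in(0,a]$ and $v\in(0,b]$ *matched* if

$$\int_u^ayf(-y)\,dy=\int_v^byf(y)\,dy.$$

Because $f$ has mean zero, the corresponding integrals from zero to $u$ and to $v$ also agree. With $r=a/b<L-1$, we first show that matched values satisfy

$$u\le rv,\qquad v\le\sqrt{15/8}\;u.\tag{S14}$$

By Eq. (S1), $y$ is increasing and concave in $q$, so $q$ is convex in $y$. Equation (S2) then gives

$$(\ln f)'(y)\ge1+\frac1{2(y+a)}-\frac1{2(b-y)}.\tag{S15}$$

On $(0,b)$, the logarithmic derivative of $f(y)/f(-ry)$ is therefore at least $1+r-r/(2b)>0$. The function $yf(y)-r^2yf(-ry)$ has integral zero and changes sign once, from negative to positive. Its integral over $[v,b]$ is nonnegative, which gives $u\le rv$.

Equation (S15) also gives $f(y)\le f(0)$ for $y\le0$, and $f(y)\ge f(0)\sqrt{1-y/v}$ for $0\le y\le v$. Comparing the integrals from zero yields $4v^2/15\le u^2/2$. This proves Eq. (S14).

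Order both lists by decreasing modulus. The running sum is bounded, so the current entries $-u$ and $v$ are matched up to a uniform error $o(1)$. As long as they are bounded away from zero, a group has one initial negative member and at most $L-1$ positive members. Since $v<2u$, at most one further negative member follows. That requires $v\ge u-o(1)$, in which case there are at most two positive members. Such groups have at most $\max\{L,4\}$ members.

To handle entries near zero, fix a small $\beta>0$. Move the $O(\beta N)$ entries of modulus below $\beta$ to the stretch of their own list where the moduli lie in $[\sqrt\beta,2\sqrt\beta]$. That stretch contains of order $\sqrt\beta N$ entries, so the moved entries can be kept five places apart.

Nothing changes before these stretches are reached. Afterwards, the matching condition for the current unmoved entries has an error $O(\beta^2)$. Once both stretches are passed the error is $o(\beta^2)$, because $f$ is continuous at zero, and the remaining entries have modulus at least $\beta$. Since $f(0)>0$, the ratio $u/v$ stays in $[2/3,3/2]$ from the first stretch onward, if $\beta$ is small enough. Each list then contributes at most two unmoved entries and one moved entry to a group.

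Every group thus has at most $\max\{L,6\}$ members. Section 3.2 adds two layers, which gives Eq. (5).

## 6. Inhibition-dominated networks

Add a mean weight $-\mu/\sqrt N$, with $\mu>0$ fixed. The connectivity becomes $W^\mu=W-\mu\sqrt N\,ee^\top$, where $e$ is the uniform unit vector. This includes independent Bernoulli connections with fixed probability and negative weight of order $N^{-1/2}$.

Since $\|W\|$ is bounded, $W^\mu$ has a real eigenvalue $z_0=-\mu\sqrt N+O(1)$ with unit eigenvector $e+O(N^{-1/2})$. In a basis starting with this vector,

$$1-W^\mu=\begin{pmatrix}1-z_0&h^\top\\0&1-W_1\end{pmatrix},\qquad\|h\|=O(1).$$

The matrix $W_1$ is within $O(N^{-1/2})$ in norm of the compression of $W$ to $e^\perp$. For Gaussian weights that compression is again Gaussian. Thus $W_1$ has bounded norm and satisfies facts 2–4, for both Gaussian and bounded weights. These facts also give $s_1:=|\det(1-W_1)|^{-1/(N-1)}\to1$, because $f$ has mean zero.

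Sections 3–5 use nothing else, so they apply to $W_1$ and produce an orthogonal $O$. Then

$$V=1-s_1(1\oplus O)(1-W^\mu)$$

is a twin of $W^\mu$. It has one eigenvalue $(1+o(1))z_0$, and its remaining diagonal block is the twin constructed for $W_1$. For the twins of Section 4,

$$\|V-W^\mu\|_F\le(\delta+o(1))\|W\|_F.$$

The constructions therefore carry over at the cost of one fast population mode. The lower bounds of Section 2 are claimed only for centered weights.
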